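# Uniform asymptotic regularity of resolvents of linear variational inequalities: rates for sectorial operators and a skew counterexample in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $p\in(1,\infty)\setminus\{2\}$, we construct a compact skew linear operator from $L^p[0,1]$ to its dual, and a closed subspace, such that the resolvent of the associated variational inequality is not uniformly asymptotically regular. In contrast, if a solvable linear variational inequality is sectorial with half-angle $\theta<\pi/2$, then the $n$th step of the resolvent iteration, measured by the Lyapunov functional $\phi$, is $O(n^{-\cos\theta})$ uniformly on bounded sets. This holds in every smooth, strictly convex and reflexive Banach space. In $L^p[0,1]$, $p\ne2$, the exponent is optimal as $\theta\to\pi/2$, up to a factor depending only on $p$.

**Keywords:** resolvent, uniform asymptotic regularity, quasi-$\phi$-nonexpansive mapping, variational inequality, skew operator.

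## 1. Introduction

Resolvents turn equilibrium problems and variational inequalities into fixed point problems, and the distance between consecutive iterates is the usual measure of progress. In a Hilbert space this distance never increases. Brézis and Lions [4] deduced that it is $O(n^{-1/2})$, uniformly on bounded sets, whenever a solution exists; Gu and Yang [9] found the best constant. In a Banach space, the Lyapunov functional $\phi$ still controls the smallest of the first $n$ steps, but the argument says nothing about the last one. Convex minimization is an exception, because the objective decreases [7]. For quantitative results on Bregman strongly nonexpansive mappings and for local last-iterate rates, see [12] and [1], respectively.

Qin, Bin Dehaish, Latif and Cho [13] studied a monotone projection algorithm for generalized asymptotically quasi-$\phi$-nonexpansive mappings. Their main theorem assumes that the mappings are uniformly asymptotically regular, while their basic examples of quasi-$\phi$-nonexpansive mappings are resolvents. This raises a question: *do resolvents satisfy that assumption, at least when the variational inequality is linear?*

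The closest negative result known to us is due to Cai et al. [6]. They showed that optimistic follow-the-regularized-leader methods can have a duality gap of constant size at arbitrarily late iterations in $2\times2$ games. Their game changes with the horizon, and its equilibrium approaches the boundary of the simplex.

In this paper, we show that the answer is negative in $L^p[0,1]$ for every $p\in(1,\infty)\setminus\{2\}$, for a single compact skew operator and a linear constraint set. We also prove that a sector condition with constant $\delta=\cos\theta>0$ restores the rate $n^{-\delta}$ for $\phi$ in every smooth, strictly convex and reflexive space. For small $\delta$, the best exponent in these $L^p$ spaces is comparable to $\delta$.

Prescribing an orbit and then finding an operator for it is an established idea [2, 8, 9]. A nonlinear monotone operator only has to satisfy one inequality for each pair of orbit points, so approximation errors can be absorbed. A skew operator has to satisfy an identity for each pair. We solve these identities exactly, and realize the solution by showing that the cone of kernels $\langle x_s,Jx_{s'}\rangle$ in $L^p$ has an interior point of a suitable kind.

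## 2. Preliminaries

Let $B$ be a real smooth, strictly convex and reflexive Banach space with normalized duality mapping $J$, and let $C\subset B$ be nonempty, closed and convex. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A mapping $T:C\to C$ is *uniformly asymptotically regular* if $\sup_{x\in D}\|T^nx-T^{n+1}x\|\to0$ for each bounded $D\subset C$.

Let $A:B\to B^*$ be bounded and linear, and let $\delta\in[0,1]$. We call $A$ *skew* if $\langle x,Ax\rangle=0$ for all $x$. We call it *$\delta$-sectorial* if it is monotone and
$$\delta\,|\langle y,Ax\rangle|\le\langle x,Ax\rangle^{1/2}\langle y,Ay\rangle^{1/2},\qquad x,y\in B. \tag{2.1}$$

**Remark 2.1.** For $\delta=\cos\theta>0$, these are the angle-bounded operators [5] of half-angle $\theta$. Every monotone $A$ is $0$-sectorial, and every symmetric monotone $A$ is $1$-sectorial.

**Lemma 2.2** ([3]; see [13, Lemma 2.5]). *Let $A$ be monotone, let $f:C\to\mathbb R$ be convex and lower semicontinuous, and put $F(x,y)=\langle y-x,Ax\rangle+f(y)-f(x)$. For each $x\in B$ there is exactly one $Wx\in C$ with*
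$$F(Wx,y)+\langle y-Wx,JWx-Jx\rangle\ge0,\qquad y\in C.$$
*The fixed point set of $W$ is $Sol(F)=\{z\in C:F(z,y)\ge0\ \forall y\in C\}$, and $\phi(z,Wx)\le\phi(z,x)$ for $z\in Sol(F)$.*

When $f=0$, we call $W$ the *resolvent of $VI(C,A)$*. The resolvent parameter is $1$, since any other value can be absorbed into $F$ without changing $\delta$. If $C$ is a subspace, then $W0=0$, $W$ is positively homogeneous, and $Wx\in C$ is characterized by
$$\langle y,AWx+JWx-Jx\rangle=0,\qquad y\in C. \tag{2.2}$$

Next, fix $p\in(1,\infty)$ and a nonzero, finite-dimensional, smooth and strictly convex space $X$. The main case is $X=\mathbb R$. Let $j:X\to X^*$ be the gradient of $\|\cdot\|^p/p$. For a unit vector $e\in L^p([0,1];X)$, we have $Je=j\circ e$.

A *kernel* on a set $I$ is a function $K:I\times I\to\mathbb R$. For finitely supported $a,a':I\to\mathbb R$, write $K[a,a']=\sum a(s)a'(s')K(s,s')$. We call $K$ *admissible* if each of its finite principal submatrices is a finite sum of matrices $(\langle v_k,jv_l\rangle)_{k,l}$ with $v_k\in X$. We write $K\preceq K'$ if $K'-K$ is admissible. Positive semidefinite kernels are understood to be symmetric.

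**Lemma 2.3.**

1. *Admissible kernels form a convex cone, closed under pointwise limits, integration against positive measures, and substitution of the index. They satisfy $|K(s,s')|\le K(s,s)^{1/p}K(s',s')^{1-1/p}$.*
2. *A positive semidefinite kernel with constant diagonal is admissible. So is its pointwise product with an admissible kernel.*
3. *If $K$ is admissible on $\mathbb N$ and has bounded diagonal, then $K(k,l)=\int\langle f_k,jf_l\rangle$ for some $f_k\in L^p([0,\frac12];X)$.*

*Proof.* (1) By homogeneity, the admissible $n\times n$ matrices form the convex cone generated by a compact set of matrices of trace one. This cone is closed. The inequality is Hölder's.

(2) If $(Z_k)$ is a centered Gaussian vector with covariance $P$ and unit variances, then
$$\mathbb E\langle Z_kv_k,j(Z_lv_l)\rangle=\mathbb E|Z_1|^p\,P(k,l)\langle v_k,jv_l\rangle .$$
This proves the second assertion. The first follows because the constant kernel $1$ is admissible.

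(3) The set $\Sigma=\{(v_k)\in X^{\mathbb N}:\sum2^{-k}\|v_k\|^p\le1\}$ is compact and metrizable. By homogeneity, there is a measure $\nu_n$ on $\Sigma$, of mass $\sum_{k\le n}2^{-k}K(k,k)$, such that $K(k,l)=\int\langle v_k,jv_l\rangle\,d\nu_n$ for $k,l\le n$. A weak$^*$ cluster point of $\{\nu_n\}$ represents all of $K$. It is a multiple of a Borel image of Lebesgue measure on $[0,\frac12]$, so suitably scaled coordinate functions give the $f_k$. $\square$

For kernels on $\mathbb R$, we put $\tau=s-s'$ and regard functions of $\tau$ as kernels. By Lemma 2.3(2), continuous even functions with integrable Fourier transforms $\widehat k_1\le\widehat k_2$ satisfy $k_1\preceq k_2$. For $N\ge1$, let $G_N(s)=s^{N-1}e^{-s}\mathbf 1_{s>0}/(N-1)!$ and
$$R_N(\tau)=\frac1{2\pi}\int_{\mathbb R}\frac{\cos\xi\tau}{(1+\xi^2)^N}\,d\xi=\int_{\mathbb R}G_N(y-s)G_N(y-s')\,dy .$$
The function $R_N$ belongs to $C^{2N-2}(\mathbb R)$, and its restriction to $[0,\infty)$ is smooth. Bounded translations change its Fourier transform by at most a bounded factor. Below, $\|\cdot\|_{C^m}$ is the supremum norm of the derivatives of order at most $m$.

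**Lemma 2.4.** *Let $E\in C^{2N}(\mathbb R^2)$ have finite $C^{2N}$ norm and vanish for $|\tau|>2$. Let $T_E$ be the integral operator on $L^2(\mathbb R)$ with kernel $(1-\partial_s)^N(1-\partial_{s'})^NE$. Then*
$$E(s,s')=\big(G_N(\cdot-s),\,T_EG_N(\cdot-s')\big)_{L^2}.$$
*Moreover, for a constant $L_N$,*
$$|E[a,a']|\le L_N\|E\|_{C^{2N}}R_N[a,a]^{1/2}R_N[a',a']^{1/2}.$$

*Proof.* Integration by parts gives $g(s)=\int G_N(y-s)(1-\partial)^Ng(y)\,dy$ when $\|g\|_{C^N}<\infty$. Apply this in each variable. Schur's test gives $\|T_E\|\le L_N\|E\|_{C^{2N}}$, and the inequality follows. $\square$

## 3. Main results

**Theorem 3.1.** *Let $p$ and $X$ be as above, and assume that $B=L^p([0,1];X)$ is not a Hilbert space. There is $\Lambda\ge1$, depending only on $p$ and $X$, with the following property. For each $\delta\in[0,1/(2\Lambda)]$ there exist a compact $\delta$-sectorial operator $A:B\to B^*$, skew if $\delta=0$, a closed subspace $C$, and a linearly independent sequence $\{x_n\}_{n\ge0}\subset C$, such that the resolvent $W$ of $VI(C,A)$ satisfies*
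$$Wx_{n+1}=x_n,\qquad\|x_n\|^2\le(n+1)^{\Lambda\delta},\qquad n\ge0 .$$
*Consequently, there is $c>0$ such that, for every $n\ge1$, some $x\in C$ with $\|x\|\le1$ satisfies*
$$\min\{\|W^nx-W^{n+1}x\|^2,\ \phi(W^{n+1}x,W^nx)\}\ge c\,n^{-\Lambda\delta}. \tag{3.1}$$

*Proof.* The proof has seven steps. The first three produce a neighborhood of admissible kernels, and the others find an orbit within it.

**Step 1.** We show that there is $M>0$ such that
$$\cos(\xi_1+\xi_2)\tau\preceq M(1+\cos\xi_1\tau+\cos\xi_2\tau),\qquad\xi_1,\xi_2\in\mathbb R, \tag{3.2}$$
and such that $g_0\pm g_1$ are admissible, where
$$g_0=M(1+2\cos\tau+\cos2\tau),\qquad g_1=2\sin\tau-\sin2\tau .$$

For $v,v'\in X$, let $\psi(y)=\langle v',j(v+yv')\rangle$, the derivative of $\|v+yv'\|^p/p$. If $\psi$ were always affine, then $v=0$ would give $p=2$, and $X$ would satisfy the parallelogram law. So we can fix $v,v'$ for which the continuous function $\psi$ is not affine.

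Let $\mathbb E$ denote the mean over $(\theta_1,\theta_2)\in[0,2\pi]^2$. There are $y_0,a\in\mathbb R$ with
$$m_0=\mathbb E\big[\cos\theta_1\cos\theta_2\,\psi(y_0+a\cos\theta_1+a\cos\theta_2)\big]\ne0 .$$
Otherwise this mean would vanish identically for every mollification of $\psi$. For smooth $\psi$ it equals $a^2\psi''(y_0)/4+o(a^2)$, so every mollification, and hence $\psi$, would be affine.

Put
$$y(\theta_1,\theta_2)=y_0+a\cos\theta_1+a\cos\theta_2+a'\cos(\theta_1+\theta_2+\pi/4)$$
and $v_s=v+y(\theta_1+\xi_1s,\theta_2+\xi_2s)v'$. With $\xi_3=\xi_1+\xi_2$, we obtain the admissible kernel
$$\mathbb E\langle v_s,jv_{s'}\rangle=\alpha_0+\sum_{i=1}^3(\alpha_i\cos\xi_i\tau+\beta_i\sin\xi_i\tau), \tag{3.3}$$
whose coefficients do not depend on $\xi_1,\xi_2$. As $a'\to0$,
$$\alpha_3=a'\big(m_0/\sqrt2+o(1)\big),\qquad\beta_3=-a'\big(m_0/\sqrt2+o(1)\big).$$
Fix $a'$ with $\alpha_3<0<\beta_3$. By Lemma 2.3(1), the function (3.3) is maximal at $\tau=0$ for all $\xi_1,\xi_2$. Differentiating there gives $\beta_1=\beta_2=-\beta_3$.

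To get (3.2), average (3.3) with its reflection and divide by $|\alpha_3|$. To get $g_0\pm g_1$, take $\xi_1=\xi_2=\mp1$ and divide by $\beta_3$. In both cases, finish by adding nonnegative multiples of $1$ and of cosines.

**Step 2.** We find $N\ge1$, $\eta>0$ and a smooth odd function $\omega$, supported in $[-\frac15,\frac15]$, such that $c_0=\omega'$ and $R=R_N$ satisfy
$$c_0(0)=1,\qquad3\eta R\preceq c_0 . \tag{3.4}$$

Let $I_n(\tau)$ and $I_*(\tau)$ be the means of $\cos\xi\tau$ over $\xi\in[2^n,2^{n+1}]$ and $\xi\in[0,1]$, respectively. Averaging (3.2) with $\xi_1=\xi_2$ gives $1+I_{n+1}\preceq(2M+1)(1+I_n)$. Averaging it with $\xi_{1,2}=(\xi\pm3)/2$, $\xi\in[0,1]$, gives $I_*\preceq M(1+2I_0)$. Choose $N$ with $4^N>2(2M+1)$. Then, for some constant $L_1$,
$$R\preceq I_*+\sum_{n\ge0}2^n4^{-nN}I_n\preceq L_1(1+I_0).$$
The Fourier transform of $RI_2$ dominates a positive multiple of $\widehat R$. Thus Lemma 2.3(2) gives
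$$R\preceq L_2RI_2\preceq L_1L_2(1+I_0)I_2 .$$
The last function has a bounded Fourier transform supported in $2\le|\xi|\le10$.

Take a smooth even $\chi\ge0$, supported in $[-\frac1{10},\frac1{10}]$, with $\|\chi'\|_2=1$. Put $\omega=-(\chi*\chi)'$. Then $c_0(0)=1$, and $\widehat c_0=\xi^2\widehat\chi^{\,2}$ is nonnegative everywhere and positive on $2\le|\xi|\le10$. This proves (3.4).

**Step 3.** Put $m=2N+5$. We show that there is $\varepsilon>0$ such that $c_0+E-\eta R$ is admissible whenever $E\in C^m(\mathbb R^2)$ satisfies
$$\|E\|_{C^m}\le\varepsilon,\qquad E=0\ \text{ for }|\tau|>1,\qquad E=0,\ \nabla E=0\ \text{ for }\tau=0. \tag{3.5}$$

Fix a smooth positive semidefinite function $\chi_0$, supported in $[-2,2]$, with $\chi_0(0)=1$. Comparing Fourier transforms, fix $\beta>0$ such that
$$2\beta(\chi_0+R)g_0\preceq\eta R. \tag{3.6}$$
Below, "small" means tending to zero with $\varepsilon$.

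By Taylor's formula in $\tau$, with $s+s'$ fixed, the antisymmetric part of $E$ is $\tau^3P(s,s')$, where $P$ is small in $C^{m-3}$. Choose $\zeta$ with $\zeta'(s)^3=1+P(s,s)/\beta$. By Step 1 and Lemma 2.3, the kernel
$$K_1=\beta\chi_0(\tau)\big[(g_0+g_1)(\zeta(s)-\zeta(s'))+(g_0-g_1)(\tau)\big]$$
is admissible. Write $K_1=2\beta\chi_0g_0+E_1$. Then $E_1$ is small in $C^{m-2}$, and it vanishes on the diagonal and for $|\tau|>2$.

Since $g_1=\tau^3+O(\tau^5)$, the antisymmetric parts of $E$ and $E_1$ have the same cubic coefficient on the diagonal. Also $g_1\ne0$ for $0<|\tau|<\pi$. Hence the antisymmetric part of $E-E_1$ equals $Yg_1$, where $Y$ is symmetric, is small in $C^{2N}$, and vanishes on the diagonal and for $|\tau|>2$. The kernel
$$E_2=E-E_1-Y(g_0+g_1)$$
has the same properties as $Y$.

For small $\varepsilon$, Lemma 2.4 shows that $\beta R+Y$ and $\eta R+E_2$ are positive semidefinite. Both have constant diagonal. In particular,
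$$K_2=(\beta R+Y)(g_0+g_1)+\beta R(g_0-g_1)$$
is admissible. The claim follows from (3.4), (3.6) and the identity
$$c_0+E-\eta R=(c_0-3\eta R)+\big(\eta R-2\beta(\chi_0+R)g_0\big)+(\eta R+E_2)+K_1+K_2 .$$

**Step 4.** We construct the kernel of the orbit.

Fix $N'$ with $2N'\ge m+4$, and put $H=(\chi*\chi)R_{N'}$. This even function is supported in $[-\frac15,\frac15]$, belongs to $C^{m+2}$, and is smooth on $[0,\infty)$. Its Fourier transform dominates a positive multiple of $\widehat R_{N'}$. In particular, $H(0)>0>H''(0)$.

For $\gamma\in[0,\frac12]$ and $\kappa\in(0,1]$, put
$$h=\frac{1+\gamma}2,\qquad\lambda=\frac{\kappa\gamma}{\kappa^2hH(0)-2H''(0)},\qquad w=\omega+\lambda H,$$
$$c_1(\tau)=e^{-\kappa\tau/2}\big(w'(\tau)+\kappa hw(\tau)\big).$$
The choice of $\lambda$ gives $c_1'(0)=0$. Moreover, $c_1/c_1(0)\to c_0$ in $C^m$ as $\kappa\to0$, uniformly in $\gamma$.

We shall extend kernels from a half-line to $\mathbb R$ by multiplying by $\vartheta(s-s_*)\vartheta(s'-s_*)$. Here $\vartheta$ is a fixed smooth function, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. This *cutoff* increases $C^m$ norms by at most a factor $L$, independent of $s_*$. Fix $\kappa$ so that
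$$L\,\|c_1/c_1(0)-c_0\|_{C^m}\le\varepsilon/2\qquad\text{for all }\gamma\in[0,\tfrac12]. \tag{3.7}$$
All constants in Steps 4–6 are uniform in $\gamma$.

Use the variables $t=e^{\kappa s}\ge1$ and $u=e^{\kappa s'}\ge1$. Let $\Omega_0(t,u)=\kappa(tu)^hw(\tau)$. This function is homogeneous of degree $1+\gamma$, and
$$\partial_t\Omega_0=(tu)^{\gamma/2}c_1(\tau). \tag{3.8}$$
Put $D=(\partial_t-\partial_u)\Omega_0$ and
$$d(t)=D(t+1,t)-D(t,t)=t^\gamma\big[D(1+1/t,1)-D(1,1)\big].$$
The function $y\mapsto D(1+y,1)$ is smooth on $[0,1]$. Its derivative at $0$ vanishes, by (3.8) and $c_1'(0)=0$. Thus $d^{(i)}(t)=O(t^{\gamma-2-i})$ for every $i\ge0$. Consequently,
$$\mu(t)=\tfrac12\sum_{n\ge0}d(t+n/2)$$
is smooth, with $\mu^{(i)}(t)=O(t^{\gamma-1-i})$.

Let $\chi_1$ be smooth, even, supported in $[-\frac15,\frac15]$, and equal to $1$ near $0$. Define
$$\Omega_1(t,u)=(t-u)\,\mu\Big(\frac{t+u}2\Big)\chi_1(\tau),\qquad\Omega=\Omega_0+\Omega_1,$$
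$$K(t,u)=\Omega(t+1,u)-\Omega(t,u),\qquad b(t,u)=K(t,u+1)-K(t,u).$$
The correction $\Omega_1$ is antisymmetric, and its derivatives of order $i$ in $(t,u)$ are $O(t^{\gamma-i})$. For large $t$, it gives the exact identity
$$\big((\partial_t-\partial_u)K\big)(t,t)=d(t)+2\mu(t+\tfrac12)-2\mu(t)=0. \tag{3.9}$$

**Step 5.** We find $n_0$ and vectors $x_n\in B$ with $\langle x_n,Jx_l\rangle=K(n,l)$ for $n,l\ge n_0$.

For large $t,u$, both $K$ and $b$ vanish when $|\tau|>1$. Write $O_m(1/t)$ for a function whose derivatives of order at most $m$ in $(s,s')$ are $O(1/t)$. We have
$$K-\partial_t\Omega_0=\int_0^1\big[(1-y)\,\partial_t^2\Omega_0+\partial_t\Omega_1\big](t+y,u)\,dy,$$
$$b=\int_0^1\!\!\int_0^1\partial_t\partial_u\Omega(t+y,u+y')\,dy\,dy'.$$
Since $\partial_s=\kappa t\partial_t$, and $t$ and $u$ are comparable on the supports, it follows that
$$(tu)^{-\gamma/2}K=c_1(\tau)+O_m(1/t),\qquad(tu)^{-\gamma/2}b=O_m(1/t).$$
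For large $t$, put $\rho(t)=K(t,t)^{1/2}$, so that $\rho(t)^2=t^\gamma(c_1(0)+O_m(1/t))$. Then
$$k:=\frac{K(t,u)}{\rho(t)\rho(u)}=\frac{c_1(\tau)}{c_1(0)}+O_m(1/t),\qquad\widetilde b:=\frac{b(t,u)}{\rho(t)\rho(u)}=O_m(1/t). \tag{3.10}$$
On the diagonal we have $k=1$ and, by (3.9), $\nabla k=0$. By (3.7) and (3.10), the cutoff of $k-c_0$ satisfies (3.5) when $s_*$ is large. Fix such an $s_*$ and an integer $n_0\ge e^{\kappa s_*}$. Step 3 shows that $k-\eta R$ is admissible on the points $s_n=\kappa^{-1}\log n$, $n\ge n_0$. Represent it by functions $f_n$ on $[0,\frac12]$, using Lemma 2.3(3).

Let $\mathcal H\subset L^2(\mathbb R)$ be the closed span of the functions $\Gamma_n=G_N(\cdot-s_n)$. Take a linear isometry $\iota$ of $\mathcal H$ onto a space of centered Gaussian variables on $[\frac12,1]$, with normalized Lebesgue measure. Fix a unit vector $v\in X$, and define $e_n=f_n$ on $[0,\frac12]$ and $e_n=a_0\,\iota(\Gamma_n)v$ on $(\frac12,1]$.

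By the Gaussian identity in the proof of Lemma 2.3, we can choose $a_0>0$ so that the second interval contributes $\eta R$. Then $\int\langle e_n,je_l\rangle=k(s_n,s_l)$, and in particular $\|e_n\|=1$. The vectors $x_n=\rho(n)e_n$ have the required kernel.

**Step 6.** We construct $A$.

Define $Q:B\to\mathcal H$ by
$$(Qx,y)_{L^2}=\frac2{a_0}\int_{1/2}^1\langle x,jv\rangle\,\iota(y),\qquad y\in\mathcal H.$$
This operator is bounded, by Hölder's inequality and the equivalence of Gaussian moments. It satisfies $Qe_n=\Gamma_n$. The supports of the $\Gamma_n$ have distinct left endpoints, so the $x_n$ are linearly independent.

Let $T$ be the operator associated by Lemma 2.4 with the cutoff of $\widetilde b$. By (3.10), its kernel is square integrable, so $T$ is compact. Define the compact operator $A$ by
$$\langle y,Ax\rangle=(Qy,TQx)_{L^2}.$$
Then
$$\langle x_n,Ax_l\rangle=b(n,l)=\langle x_n,Jx_{l+1}-Jx_l\rangle. \tag{3.11}$$

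To check the sector condition, write $\Omega=\kappa(tu)^h(\lambda H+Z)$, where
$$Z=\omega(\tau)+\kappa^{-1}(tu)^{-h}\Omega_1 .$$
The kernel $Z$ is antisymmetric and smooth, vanishes for $|\tau|>\frac15$, and has bounded derivatives of every order in $(s,s')$. Apply Lemma 2.4, with $N'$, to its cutoff. Since $\widehat H$ dominates a positive multiple of $\widehat R_{N'}$, we get
$$|Z[a,a']|\le L'H[a,a]^{1/2}H[a',a']^{1/2}$$
for $a,a'$ supported on the points $s_n$, with $L'>0$ independent of $\gamma$.

For a finite sum $x=\sum a_nx_n$, put $a_x(s_n)=\sqrt\kappa\,n^h(a_{n-1}-a_n)$, where $a_{n_0-1}=0$. Since $b$ is the mixed difference of $\Omega$, summation by parts gives
$$\langle y,Ax\rangle=(\lambda H+Z)[a_y,a_x]$$
on the span of the $x_n$. On this span, therefore,
$$\langle x,Ax\rangle=\lambda H[a_x,a_x],\qquad|\langle y,Ax\rangle|\le(\lambda+L')H[a_x,a_x]^{1/2}H[a_y,a_y]^{1/2}. \tag{3.12}$$
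So the form is skew if $\gamma=0$. In all cases it is monotone and satisfies (2.1) with constant $\lambda/(\lambda+L')$. These properties extend to $B$, because $Q$ maps the span onto a dense subspace of $\mathcal H$.

Since $\kappa$ is fixed, there is $\Lambda\ge1$ with $\lambda/(\lambda+L')\ge\gamma/\Lambda$ for all $\gamma\in[0,\frac12]$.

**Step 7.** We identify the orbit.

Given $\delta$, take $\gamma=\Lambda\delta$, and let $C$ be the closed span of the $x_n$. By (2.2) and (3.11), $Wx_{l+1}=x_l$ for $l\ge n_0$. Also $\|x_n\|^2=\rho(n)^2=O(n^\gamma)$. Shifting the index and multiplying the sequence by a positive constant gives the first assertion.

For $x=(n+2)^{-\gamma/2}x_{n+1}$, we now have $\|x\|\le1$ and
$$W^nx=(n+2)^{-\gamma/2}x_1,\qquad W^{n+1}x=(n+2)^{-\gamma/2}x_0 .$$
Since $x_0\ne x_1$, this proves (3.1). $\square$

The case $\delta=0$, together with the Hilbert space estimate of [4], answers the question of the introduction.

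**Corollary 3.2.** *Let $B=L^p[0,1]$, $1<p<\infty$. The resolvent of $VI(C,A)$ is uniformly asymptotically regular for every closed subspace $C$ and every compact skew operator $A$ if and only if $p=2$.*

We next prove the upper estimate. The device of testing the iteration against one of its own earlier iterates is borrowed from last-iterate analysis in convex optimization [15].

**Theorem 3.3.** *Let $B$ be smooth, strictly convex and reflexive, and let $C$, $F$ and $W$ be as in Lemma 2.2. Assume that $A$ is $\delta$-sectorial and that $z\in Sol(F)$. Then*
$$\phi(W^nx,W^{n-1}x)\le\Big(\frac2{n+1}\Big)^{\delta}\phi(z,x),\qquad x\in B,\ n\ge1 .$$
*If, in addition, $B$ is uniformly convex and $\delta>0$, then $W$ is uniformly asymptotically regular.*

*Proof.* Put $x_i=W^ix$, $q(y)=\langle y,Ay\rangle$ and $\ell(y)=F(z,y)$. Then $\ell\ge0$ on $C$, and
$$F(y',y)=\langle y-y',A(y'-z)\rangle+\ell(y)-\ell(y').$$
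We also have the identity
$$\phi(y,x_{i-1})-\phi(y,x_i)-\phi(x_i,x_{i-1})=2\langle y-x_i,Jx_i-Jx_{i-1}\rangle .$$
The definition of $W$ therefore gives, for $y\in C$ and $i\ge1$,
$$\tfrac12\phi(x_i,x_{i-1})+q(x_i-z)+\ell(x_i)\le\langle y-z,A(x_i-z)\rangle+\ell(y)+\tfrac12\big[\phi(y,x_{i-1})-\phi(y,x_i)\big]. \tag{3.13}$$

Fix $n$. For $1\le k\le n$, put
$$z_k=x_{n+1-k}-z,\qquad\ell_k=\ell(x_{n+1-k}),\qquad\bar z_k=\frac{z_1+\dots+z_k}k,$$
$$V_k=\tfrac12\phi(x_n,x_{n-1})+\sum_{i=1}^k\big(q(z_i)+\ell_i\big)-\frac k2\,q(\bar z_k).$$
Then $V_1\ge\frac12\phi(x_n,x_{n-1})$. Summing (3.13) with $y=z$ gives $V_n\le\frac12\phi(z,x)$.

For $k<n$, sum (3.13) over $n-k<i\le n$ with $y=x_{n-k}$. This gives
$$V_k/k\le\langle z_{k+1}-\tfrac12\bar z_k,A\bar z_k\rangle+\ell_{k+1}.$$
By (2.1), the inequality $\sqrt{ab}\le a+b/4$, and the parallelogram law for $q$,
$$\frac{\delta V_k}k\le q(z_{k+1}-\tfrac12\bar z_k)+\tfrac14q(\bar z_k)+\ell_{k+1}=\tfrac12q(z_{k+1})+\tfrac12q(z_{k+1}-\bar z_k)+\ell_{k+1}.$$
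On the other hand, expanding $q(\bar z_{k+1})$ gives
$$V_{k+1}-V_k=\tfrac12q(z_{k+1})+\frac k{2(k+1)}q(z_{k+1}-\bar z_k)+\ell_{k+1}\ge\frac{\delta}{k+1}V_k .$$
Since $1+\delta/k\ge(1+1/k)^\delta$, we conclude that $V_n\ge((n+1)/2)^\delta V_1$. This is the stated estimate.

Finally, orbits starting in a bounded set remain in a bounded set. In a uniformly convex smooth space, bounded sequences with $\phi(y_n,y_n')\to0$ satisfy $\|y_n-y_n'\|\to0$ [10]. The last assertion follows. $\square$

Theorems 3.1 and 3.3 determine the best exponent up to a constant factor.

**Corollary 3.4.** *Let $B=L^p[0,1]$, $1<p<\infty$, $p\ne2$. Let $\gamma_p(\delta)$ be the supremum of the numbers $\gamma\ge0$ such that*
$$\sup_{x\in C,\ \|x\|\le1}\phi(W^{n+1}x,W^nx)=O(n^{-\gamma})$$
*whenever $W$ is the resolvent of $VI(C,A)$ for a closed subspace $C$ and a $\delta$-sectorial operator $A$. Then*
$$\delta\le\gamma_p(\delta)\le\Lambda\delta,\qquad0\le\delta\le1/(2\Lambda).$$

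For $p=2$, the corresponding exponent is at least $1$ for every $\delta$ [4]. We do not determine the best value of $\Lambda$.

The constraint can be removed, in a much larger class of spaces, if the operator may depend on $n$. Recall that $Y$ is *finitely representable* in $B$ if every finite-dimensional subspace of $Y$ embeds in $B$ with distortion arbitrarily close to $1$.

**Theorem 3.5.** *Let $p$, $X$, $\Lambda$ and $\delta$ be as in Theorem 3.1. Let $B$ be any smooth, strictly convex and reflexive space in which $\ell^p(X)$ is finitely representable. There is $c>0$ such that, for every $n\ge1$, there exist a finite-rank $\delta$-sectorial operator $A_n:B\to B^*$, skew if $\delta=0$, and a vector $x$ with $\|x\|\le1$, for which $W=(J+A_n)^{-1}J$ satisfies*
$$\|W^nx-W^{n+1}x\|^2\ge c\,n^{-\Lambda\delta}.$$

*Proof.* Let $V\subset L^p([0,1];X)$ be the span of the vectors $x_0,\dots,x_{n+1}$ of Theorem 3.1, and put $\mathfrak b(y,x)=\langle y,Ax\rangle$ on $V$. By (2.2), these vectors also form an orbit of the resolvent of $\mathfrak b$ in $V$.

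Conditional expectations on fine partitions embed $V$ almost isometrically in $\ell^p(X)$. Hence there are norms $\|\cdot\|_i\to\|\cdot\|$ on $V$, each making $V$ isometric to a subspace of $B$. Their duality mappings converge locally uniformly [14, Theorem 25.7]. The corresponding resolvents $W_i$ of $\mathfrak b$ do not increase the respective norms. By compactness and uniqueness in (2.2), $y_i\to y$ implies that $W_iy_i$ converges to the resolvent at $y$ for the original norm.

Take $i$ large, identify $V$ with a subspace of $B$, and rescale. We obtain linearly independent vectors $y_0,\dots,y_{n+1}$ such that $\|y_0\|\le1$, $\|y_n-y_{n+1}\|^2\ge cn^{-\Lambda\delta}$ with $c$ independent of $n$, and
$$\mathfrak b(y,y_k)=\langle y,Jy_{k-1}-Jy_k\rangle,\qquad y\in V,\ 1\le k\le n+1 .$$
Define $A_0:V'=\operatorname{span}\{y_1,\dots,y_{n+1}\}\to B^*$ by $A_0y_k=Jy_{k-1}-Jy_k$. It remains to extend $A_0$ to $B$.

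If $\delta=0$, take a bounded projection $P$ onto $V'$ and put
$$\langle y,A_nx\rangle=\langle y,A_0Px\rangle-\langle x,A_0Py\rangle-\mathfrak b(Py,Px).$$
This is a skew extension of $A_0$.

If $\delta>0$, then $\mathfrak b$ is positive definite on $V'$ by (3.12). So the equations $\mathfrak b(Py,x)=\langle y,A_0x\rangle$, $x\in V'$, define a bounded projection $P$ onto $V'$. The formula $\langle y,A_nx\rangle=\mathfrak b(Py,Px)$ gives a $\delta$-sectorial extension.

In both cases, $(J+A_n)y_k=Jy_{k-1}$ for $1\le k\le n+1$. $\square$

**Remark 3.6.** Theorem 3.5 asserts no uniform bound on $\|A_n\|$; neither the Hilbert space estimate nor Theorem 3.3 needs one.

By the Maurey–Pisier theorem [11], $\ell^{p_B}$ and $\ell^{q_B}$ are finitely representable in every infinite-dimensional $B$, where $p_B$ is the supremum of its types and $q_B$ is the infimum of its cotypes. Also, $\ell^{3/2}$ is finitely representable in $\ell^1$ and in $\ell^\infty$. Thus Theorem 3.5 applies to every smooth, strictly convex and reflexive space that fails some type less than $2$ or some cotype greater than $2$. In particular, no smooth and strictly convex renorming of $\ell^p$ or $L^p[0,1]$, $1<p<\infty$, $p\ne2$, gives a rate that is uniform over skew operators.

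We close by showing that the Hilbert space result is unstable under arbitrarily small changes of the norm.

**Theorem 3.7.** *For every $\epsilon>0$, there are a uniformly convex and uniformly smooth norm on $\ell^2$, $(1+\epsilon)$-equivalent to the usual norm, and a compact skew operator $A$, such that $(J+A)^{-1}J$ is not uniformly asymptotically regular.*

*Proof.* Let $X$ be $\mathbb R^2$ with the $\ell^r$ norm, where $r\ne2$ is sufficiently close to $2$. Apply Theorem 3.1 with $p=2$ and $\delta=0$. The resulting subspace $C\subset L^2([0,1];X)$ is uniformly convex, uniformly smooth, and $(1+\epsilon)$-isomorphic to $\ell^2$. Regard $C$ as the whole space, and restrict the form $\langle y,Ax\rangle$ to it. The duality mapping of $C$ is obtained by restricting the functionals $Jx$, so (2.2) identifies $W$ with $(J+A)^{-1}J$. Now (3.1) gives the conclusion. $\square$
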